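\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\fb}{\mathfrak b}
\renewcommand{\phi}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Stochastic gradient descent under a general local \L{}ojasiewicz condition: gradient flow rates and the critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the critical exponent $\beta$ below which a local inequality $|\nabla F|\ge\alpha F^\beta$ forces stochastic gradient descent (SGD) with a constant step size to converge to zero loss. We consider non-convex squared losses with a Lipschitz Jacobian, in any dimension. If the noise scales with the loss and its effective dimension grows with exponent $s\in[0,1]$, the critical exponent is $1-s/4$. Below it, SGD started at a small loss converges with high probability at the rates that the inequality gives for gradient flow. Above it, SGD can be unstable for every step size. For general noise of machine learning type the critical exponent is thus $3/4$. For mini-batch noise on a finite training set, every Kurdyka--\L{}ojasiewicz inequality suffices, with any step size below $2/L$. The proof rests on a descent inequality in which the noise contributes an error quadratic in the loss, in place of the usual linear error.
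\end{abstract}

\section{Introduction}
Given an unbiased estimate $\nabla f(\theta;\xi)$ of the gradient of a loss $F\ge0$, stochastic gradient descent (SGD) with a constant step size $\eta$ is the iteration
\begin{equation}\label{sgd}
\theta_{k+1}=\theta_k-\eta\nabla f(\theta_k;\xi_k),
\end{equation}
where the $\xi_k$ are independent samples from a distribution $\mathcal D$. When a model can fit its data, the noise in \eqref{sgd} vanishes with the loss. One then hopes that SGD converges as fast as gradient descent, with no need to reduce the step size.

For non-convex losses this is known under the Polyak--\L{}ojasiewicz (PL) inequality $|\nabla F|\ge\alpha F^{1/2}$ \cite{BBM,VBS,Woj}. Chatterjee \cite{Cha} gave a local form of this condition, proved that it makes gradient descent converge, and verified it for certain deep networks of finite width. An and Lu \cite{AL} extended his result to SGD, assuming also that the loss is bounded away from zero near the boundary of the ball.

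The exponent $1/2$ expresses non-degeneracy. What holds near \emph{every} zero of an analytic loss is \L{}ojasiewicz's inequality $|\nabla F|\ge\alpha F^\beta$ with some $\beta<1$ \cite{Loj}. Depth can push $\beta$ toward $1$: the loss $(w_1\cdots w_D)^2$ has exponent $1-\frac1{2D}$ at the origin. For gradient flow the value of $\beta$ affects only the rate, which is $t^{-1/(2\beta-1)}$ when $\beta>1/2$. For SGD the standard argument breaks down. It gives
\begin{equation}\label{classical}
\E F(\theta_{k+1})\le F(\theta_k)-\tfrac{\eta}{2}|\nabla F(\theta_k)|^2+C\eta^2F(\theta_k),
\end{equation}
and the last term dominates $\eta F^{2\beta}$ near the minimum. To use \eqref{classical} one must shrink the step size like $F^{2\beta-1}$, which halves the exponent in the rate.

We show that this loss comes from the argument. We couple SGD to an auxiliary sequence and prove a descent inequality for the pair (Lemma \ref{lem:descent}). It needs no assumption on the landscape, and for mini-batch noise its error can be made of order $\eta^2F^2$. Theorem \ref{thm:main} deduces convergence at the gradient flow rates under a general local \L{}ojasiewicz condition, with an explicit bound on the failure probability. No analyticity, convexity, rank condition or confinement is assumed. The noise enters through an effective dimension, which fixes a critical exponent between $3/4$ and $1$. Theorem \ref{thm:counter} shows that this exponent is sharp.

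\subsection*{Notation}
Parameters lie in a separable Hilbert space, which the reader may take to be $\R^d$. We write $|\cdot|$ for Hilbert norms and operator norms, and $B(\theta,R)$ for closed balls. In one-step estimates, $\E$ is the expectation over the current sample.

\section{Preliminaries}
We consider a squared loss
\[
F(\theta)=\tfrac12|r(\theta)|^2,\qquad J(\theta)=Dr(\theta),\qquad \nabla F=J^\top r,
\]
where the residual $r$ takes values in a Hilbert space. This includes empirical and population risks; see Remark \ref{rem:FP} for other losses. We fix an initial point $\theta_0$ with $F_0:=F(\theta_0)>0$ and a radius $R>0$.

\begin{assumption}[local \L{}ojasiewicz condition]\label{a:loj}
There is a continuous $\phi:(0,\infty)\to(0,\infty)$ such that $|\nabla F|\ge\phi(F)$ on $B(\theta_0,R)\cap\{F>0\}$,
\[
\lambda(b):=\frac{\phi(b)^2}{b}\ \text{ is non-decreasing},\qquad\text{and}\qquad \psi(b):=\int_0^b\frac{du}{\phi(u)}<\infty .
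\]
\end{assumption}

The main example is $\phi(b)=\alpha b^\beta$ with $\frac12\le\beta<1$. Every inequality of Kurdyka's type \cite{Kur}, in which $\phi$ is only non-decreasing on a range $(0,\bar b]$, implies one of this form. Indeed, replace $\phi(b)$ by $\sqrt b\,\inf_{b\le u\le\bar b}\phi(u)/\sqrt u$. Its reciprocal is at most $\sum_{j\ge0,\,2^jb\le\bar b}2^{(j+1)/2}/\phi(2^jb)$, which is integrable.

Let $\fb$ solve $\fb'=-\phi(\fb)^2$ with $\fb(0)=F_0$. Along gradient flow, $\frac d{dt}\psi(F)\le-|\dot\theta|$ inside the ball. So if $\psi(F_0)<R$, the flow stays in the ball and converges, with
\begin{equation}\label{flow}
F(\theta(t))\le\fb(t),\qquad |\theta(t)-\theta(\infty)|\le\psi(\fb(t)).
\end{equation}
For $\beta=1/2$ this is Chatterjee's criterion \cite{Cha}; for general $\phi$ see \cite{DMP}. Both bounds are attained when $|\nabla F|=\phi(F)$ on a half-line, so they are the natural benchmark for SGD.

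\begin{assumption}[smoothness]\label{a:smooth}
For all $\theta,\theta'$ we have $|J(\theta)|^2\le L$ and $|J(\theta)-J(\theta')|\le M|\theta-\theta'|$, where $L,M>0$.
\end{assumption}
Bounds on a slightly larger ball suffice, since $r$ can be cut off outside $B(\theta_0,R)$ at the cost of changing $L$ and $M$.

\subsection*{Stochastic gradients}
Write $\nabla f(\theta;\xi)=\nabla F(\theta)+Z(\theta;\xi)$. We use the noise model of \cite{Woj,AL}, with a fourth moment in place of the second.

\begin{assumption}[machine learning noise]\label{a:noise}
On $B(\theta_0,R)$ we have $\E Z=0$ and $\E|Z|^4\le\sigma^2F^2$.
\end{assumption}

What matters is how much of the noise lies in flat directions. For $\mu>0$ define
\[
A_\mu(\theta)=J(\theta)^\top J(\theta)+\mu I,\qquad
\cN(\mu)=1+\sup_{\theta\in B(\theta_0,R),\,F(\theta)>0}\frac{\E\ip{A_\mu(\theta)^{-1}Z(\theta;\xi)}{Z(\theta;\xi)}}{F(\theta)}.
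\]
We call $\cN$ the \emph{effective dimension} of the noise, by analogy with \cite{CDV}. It is non-increasing, while $\mu\cN(\mu)$ is non-decreasing and at most $\mu+\sigma$. In particular $\cN$ is continuous. We say that the noise has \emph{order} $s\in[0,1]$ if $\cN(\mu)\le\nu\max\{1,\mu^{-s}\}$ for some $\nu$ and all $\mu>0$.
\begin{itemize}
\item Every noise satisfying Assumption \ref{a:noise} has order $1$.
\item Mini-batch noise on $n$ data points has order $0$, with $\nu=2n+1$, whatever the number of parameters.
\item Under moment conditions, online SGD has order $0$ in finite dimension. It has order $s\in(0,1)$ if the eigenvalues of $J^\top J$ are uniformly $O(i^{-1/s})$.
\end{itemize}
The last two facts are proved in Appendix \ref{app:nn}.

\begin{assumption}[step size]\label{a:step}
One of the following holds.
\begin{enumerate}
\item[(a)] $\eta(L+\sigma)\le1/100$.
\item[(b)] $\eta<2/L$, and the noise comes from sampling: $r=(r_\xi)_\xi\in L^2(\mathcal D)$ and $f(\theta;\xi)=\frac12|r_\xi(\theta)|^2$, each $r_\xi$ satisfies Assumption \ref{a:smooth}, and $\E|r_\xi|^4\le\kappa(\E|r_\xi|^2)^2$ on $B(\theta_0,R)$.
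\end{enumerate}
\end{assumption}
In case (b), Assumptions \ref{a:smooth} and \ref{a:noise} follow, and we take $\sigma=8L\sqrt\kappa$. Outside Section \ref{sec:counter}, the positive constants $c,C,c_i,C_i$ are absolute in case (a). In case (b) they depend only on $\kappa$ and on a positive lower bound for $2-\eta L$. Unnumbered constants may change from line to line. In both cases $\eta L<2$ and $\eta\sigma\le C$.

\subsection*{Comparison to previous convergence results}
\begin{itemize}
\item \cite{BBM,Woj,AL,KK} treat constant step sizes under global or local PL inequalities. The works \cite{CE,MS} treat large steps near a minimum with independent sample gradients or positive definite Hessians; both imply a local PL inequality.
\item \cite{VBS} obtains non-convex rates under the strong growth condition $\E|Z|^2\le C|\nabla F|^2$, and \cite{LDBDM} assumes quadratic growth and an aiming condition. We assume none of these.
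\item \cite{FEHK,WKAD,DK} allow $\beta>1/2$ and noise that does not vanish at the minimum, but use decreasing steps. The rate in \cite{FEHK,WKAD} is essentially $k^{-1/(4\beta-1)}$. For vanishing noise, \eqref{classical} leads to $k^{-1/(4\beta-2)}$. We obtain $k^{-1/(2\beta-1)}$ with a step size that does not depend on $\phi$.
\end{itemize}
Our proof borrows three ideas. Measuring progress at a nearby proximal point comes from Davis and Drusvyatskiy \cite{DD}. Our auxiliary sequence resembles nudging in data assimilation \cite{AOT}. Inverse Hessian norms are standard for linear least squares \cite{BM}; they exploit the alignment of noise and curvature, studied for example in \cite{WWS}.

\section{Main result}
For $b>0$, let $\mu(b)$ be the unique solution of $\eta\mu^2\cN(\mu)=\lambda(b)$. It is non-decreasing in $b$. Set
\[
\Gamma=M^2\int_0^{F_0}\frac{db}{\mu(b)^2}.
\]

\begin{thm}\label{thm:main}
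Under Assumptions \ref{a:loj}--\ref{a:step} there is an event $\cA$ with
\begin{equation}\label{prob}
\Pr(\cA)\ge1-C\Big(\frac{\psi(F_0)}{R}+\Gamma\Big)
\end{equation}
on which the iterates \eqref{sgd} stay in $B(\theta_0,R)$ and converge to a point $\theta_*$ with $F(\theta_*)=0$. Moreover, for all $k\ge1$,
\begin{equation}\label{rates}
\frac1k\sum_{i=k}^{2k-1}\E[F(\theta_i);\cA]\le C\,\fb(c\eta k),\qquad
\E[|\theta_k-\theta_*|;\cA]\le C\,\psi(\fb(c\eta k)).
\end{equation}
\end{thm}

Up to constants, \eqref{rates} is \eqref{flow}. For $\phi(b)=\alpha b^\beta$ with $\beta>1/2$, the two rates are $k^{-1/(2\beta-1)}$ and $k^{-(1-\beta)/(2\beta-1)}$. For $\beta=1/2$ they are exponential. The quantity $\Gamma$ is easy to bound.
\begin{itemize}
\item For noise of order $0$ we have $\mu(b)^{-2}\le\eta\nu b/\phi(b)^2$. Since $b/\phi(b)\le\psi(b)$, for \emph{every} $\phi$ we get
\begin{equation}\label{gamma0}
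\Gamma\le\eta\nu M^2\psi(F_0)^2 .
\end{equation}
\item For noise of order $s$ we have $\mu^{-2}\le\eta\nu/\lambda+(\eta\nu/\lambda)^{2/(2-s)}$. If $\phi(b)=\alpha b^\beta$, this bound is integrable exactly when
\begin{equation}\label{critical}
\beta<1-s/4 .
\end{equation}
\end{itemize}
In both situations the failure probability tends to zero with $F_0$, for a fixed step size. For small steps, the criterion for gradient flow applies to SGD with no loss in the radius.

\begin{cor}\label{cor:sharp}
Let Assumptions \ref{a:loj}--\ref{a:noise} hold with $\psi(F_0)<R$. Suppose that the noise has order $0$, or that it has order $s$ and $\phi(b)=\alpha b^\beta$ with \eqref{critical}. For every $\delta>0$ there are $\eta_0,T>0$ such that, for $\eta\le\eta_0$, the conclusions of Theorem \ref{thm:main} hold with $\Pr(\cA)\ge1-\delta$ in place of \eqref{prob}, and with \eqref{rates} valid for $\eta k\ge T$.
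\end{cor}

The proof of the theorem has three steps.
\begin{enumerate}
\item[(1)] We run gradient descent from $\theta_0$ and pull it toward the SGD iterate with a small strength $\mu$. Its loss is affected by the noise only through this pull.
\item[(2)] We measure the gap between the two sequences in the norm given by $A_\mu^{-1}$. This yields a descent inequality with error $\eta^2\mu^2\cN(\mu)F$, valid for $\mu$ as small as a multiple of $\sqrt F$.
\item[(3)] We lower $\mu$ in stages. In each stage the bound on the loss halves, and we estimate the distance traveled and the probability of failure.
\end{enumerate}

Replacing $(r,Z,\eta)$ by $(r/M,Z/M^2,M^2\eta)$ leaves the iterates and all claims unchanged, so we assume $M=1$. Given $\theta$, an auxiliary point $z$ and $\mu>0$, put $e=\theta-z$ and
\begin{equation}\label{couple}
\theta^+=\theta-\eta\nabla f(\theta;\xi),\qquad z^+=z-\eta\nabla F(z)+\eta\mu e,\qquad e^+=\theta^+-z^+.
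\end{equation}
Note that $z^+$ does not depend on the current sample. Write $J=J(z)$, $A=A_\mu(z)$, $g=\nabla F(z)$, and
\[
\|v\|^2=\ip{Av}{v}=|Jv|^2+\mu|v|^2,\qquad \|v\|_*^2=\ip{A^{-1}v}{v}.
\]
If $z$ is replaced by $z'$, then $|Jv|$ changes by at most $|z-z'||v|$. Hence
\begin{equation}\label{frame}
\text{both norms change by a factor of at most }1+|z-z'|/\sqrt\mu .
\end{equation}
For a small constant $\eps\le1/20$, we call $(z,e,\mu)$ \emph{admissible} if $z,\theta\in B(\theta_0,R)$ and
\begin{equation}\label{adm}
\eta\mu\le\eps,\qquad |r(z)|\le\eps\mu,\qquad |e|\le\eps\sqrt\mu,\qquad \|e\|_*\le\eps .
\end{equation}
We take $\eps$ so small that this implies $\eta(L+\mu)\le2-c_0$.

Let $(z,e,\mu)$ be admissible. Then $|e|^2\le\eps\|e\|$ and $|r(\theta)-r(z)-Je|\le|e|^2/2$, so
\begin{equation}\label{Ftheta}
|r(\theta)|\le|r(z)|+2\|e\|,\qquad F(\theta)\le2F(z)+4\|e\|^2 .
\end{equation}
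The gap evolves by
\begin{equation}\label{gap}
e^+=e-\eta(Ae+w)-\eta Z(\theta;\xi),\qquad w=J^\top\big(r(\theta)-r(z)-Je\big)+(J(\theta)-J)^\top r(\theta),
\end{equation}
and for every vector $v$ the remainder satisfies
\begin{equation}\label{rem}
|\ip vw|\le\tfrac12\|v\||e|^2+|v||e|\big(\eps\mu+2\|e\|\big)\le4\eps\|v\|\|e\| .
\end{equation}
We need two Euclidean estimates for the gap. They are proved in Appendix \ref{app:lem}.

\begin{lem}\label{lem:primal}
There are $c_1\le1$ and $C_1$ such that, for all sufficiently small $\eps$ and all admissible $(z,e,\mu)$,
\begin{align}
\E|e^+|^2&\le|e|^2-c_1\eta\|e\|^2+C_1\eta F(z),\label{P2}\\
\E|e^+|^4&\le|e|^4-c_1\eta|e|^2\|e\|^2+C_1\big(\eta F(z)|e|^2+\eta^2F(z)^2\big).\label{P4}
\end{align}
\end{lem}

The next lemma replaces \eqref{classical}. It does not use Assumption \ref{a:loj}.

\begin{lem}[descent inequality]\label{lem:descent}
There are constants $a\ge1$ and $\eps>0$ such that the function
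\[
V_\mu(z,e)=F(z)+aW,\qquad W=\mu^2\|e\|_*^2+\frac{24}{c_1}\Big(\eta\mu^2\cN(\mu)|e|^2+|e|^4\Big),
\]
satisfies, for all admissible $(z,e,\mu)$,
\begin{equation}\label{descent}
\E V_\mu(z^+,e^+)\le V_\mu(z,e)-c_2\eta\big(|\nabla F(z)|^2+\mu^2|e|^2\big)+C_2\eta^2\mu^2\cN(\mu)F(z).
\end{equation}
\end{lem}

\begin{proof}
Write $\cN=\cN(\mu)$. We first keep the norms based at $z$. By \eqref{gap},
\[
\E\|e^+\|_*^2=\|e\|_*^2-2\eta|e|^2-2\eta\ip{A^{-1}e}{w}+\eta^2\|Ae+w\|_*^2+\eta^2\E\|Z(\theta;\xi)\|_*^2 .
\]
The vector $v=A^{-1}e$ has $\|v\|=\|e\|_*\le\eps$ and $|v|\le|e|/\mu$. The first inequality in \eqref{rem} therefore gives
\[
|\ip{A^{-1}e}{w}|\le2\eps|e|^2+\frac{2|e|^2\|e\|}{\mu}\le\frac12|e|^2+\frac{4|e|^2\|e\|^2}{\mu^2}.
\]
The second inequality in \eqref{rem} gives $\|Ae+w\|_*\le2\|e\|$. By \eqref{frame} and the definition of $\cN$, we have $\E\|Z(\theta;\xi)\|_*^2\le2\cN F(\theta)$. Using \eqref{Ftheta} and $\cN\ge1$, we obtain
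\begin{equation}\label{dual}
\E\|e^+\|_*^2\le\|e\|_*^2-\eta|e|^2+8\eta\mu^{-2}|e|^2\|e\|^2+\eta^2\cN\big(4F(z)+12\|e\|^2\big).
\end{equation}

We now move the base point to $z^+$. Put $\Delta=z^+-z=-\eta(g-\mu e)$. Since $|g|\le\sqrt L\,\eps\mu$, \eqref{adm} gives $|\Delta|\le\eps\sqrt\mu$. By \eqref{frame}, the squared norm grows by a factor of at most $1+\omega\le2$, where $\omega=3|\Delta|/\sqrt\mu$. Also $\|e\|_*^2\le\eps|e|/\sqrt\mu$, so
\[
\mu^2\omega\|e\|_*^2\le3\eps\eta\big(\mu|g||e|+\mu^2|e|^2\big)\le9\eps^2\eta|g|^2+\tfrac12\eta\mu^2|e|^2 .
\]
Together with \eqref{dual}, this yields
\begin{align*}
\mu^2\E\ip{A_\mu(z^+)^{-1}e^+}{e^+}\le{}&\mu^2\|e\|_*^2-\tfrac12\eta\mu^2|e|^2+9\eps^2\eta|g|^2+8\eta^2\mu^2\cN F(z)\\
&+16\eta|e|^2\|e\|^2+24\eta^2\mu^2\cN\|e\|^2 .
\end{align*}
Add \eqref{P2} and \eqref{P4} with the weights they have in $W$. Their negative terms cancel the last line. Since $F(z)\le\eps^2\mu^2$, their positive terms add at most $C\eps^2\eta\mu^2|e|^2+C\eta^2\mu^2\cN F(z)$. Thus, for small $\eps$, the new value $W^+$ satisfies
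\begin{equation}\label{W}
\E W^+\le W-\tfrac14\eta\mu^2|e|^2+9\eps^2\eta|g|^2+C\eta^2\mu^2\cN F(z).
\end{equation}

Finally, expand $|r(z^+)|^2$ around $r(z)$ and use $g=\mu e-\Delta/\eta$:
\[
F(z^+)\le F(z)+\ip g\Delta+\tfrac12(L+|r(z)|)|\Delta|^2\le F(z)-\frac{c_0}{2\eta}|\Delta|^2+\mu|e||\Delta| .
\]
By Young's inequality, $F(z^+)\le F(z)-c_3\eta|g|^2+C_3\eta\mu^2|e|^2$, with constants independent of $\eps$. Choose $a=4(C_3+1)$, and then $\eps$ so that $9a\eps^2\le c_3/2$. Adding $a$ times \eqref{W} proves \eqref{descent}.
\end{proof}

From now on $a$ and $\eps$ are fixed. Three properties of $V_\mu$ follow from its definition.
\begin{enumerate}
\item[(V1)] $V_\mu$ is non-decreasing in $\mu$, because $\mu^2(J^\top J+\mu I)^{-1}$ and $\mu^2\cN(\mu)$ are.
\item[(V2)] If $V_\mu\le\eps^4\mu^2$, the last three conditions in \eqref{adm} hold.
\item[(V3)] For admissible triples, $V_\mu-F(z)\le C\mu|e|^2$, because $\eta\mu\cN(\mu)\le\eta(\mu+\sigma)\le C$.
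\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Stages.} Put $b_j=2^{-j}F_0$, $\lambda_j=\lambda(b_j)$ and $\mu_j=\eps'\mu(b_j)$, where $\eps'=\min\{\eps/2,\,c_2/(2C_2)\}$. Since $|\nabla F(\theta_0)|^2\le2LF_0$, we have $\eta\lambda_j\le4$, and so $\eta\mu(b_j)\le\sqrt{\eta\lambda_j}\le2$. As $\mu\cN(\mu)$ is non-decreasing and at most $\mu+\sigma$, it follows that
\begin{equation}\label{muj}
\eta\mu_j\le\eps,\qquad \eta\mu_j^2\cN(\mu_j)\le\eps'\lambda_j,\qquad \mu_j\ge\frac{\eps'\lambda_j}{2+\eta\sigma}\ge c\lambda_j .
\end{equation}
Divide the iterations into consecutive stages $j=0,1,\dots$ of lengths $n_j=\lceil2/(c_4\eta\lambda_j)\rceil$, with $c_4\le1/4$ chosen below. Start from $z_0=\theta_0$ and run \eqref{couple} with $\mu=\mu_j$ during stage $j$. For $k$ in stage $j$, write
\[
V_k=V_{\mu_j}(z_k,e_k),\qquad D_k=|\nabla F(z_k)|^2+\mu_j^2|e_k|^2 .
\]
Let $\tau$ be the first $k$ at which one of the following occurs:
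\begin{equation}\label{stop}
V_k>\eps^4\mu_j^2,\qquad |z_k-\theta_0|>R/2,\qquad |e_k|>R/2 .
\end{equation}
Set $\cA=\{\tau=\infty\}$. By (V2), the triple is admissible for $k<\tau$. We write $\E_k$ for the expectation given $\xi_0,\dots,\xi_{k-1}$.

\emph{Decay in expectation.} Let $k<\tau$ be in stage $j$. Assumption \ref{a:loj} gives $|\nabla F(z_k)|^2\ge\lambda_j(F(z_k)-b_j)_+$. By \eqref{muj}, the error in \eqref{descent} is then at most $\frac12c_2\eta(D_k+\lambda_jb_j)$. By (V1), passing to the next stage can only decrease $V$. Hence
\begin{equation}\label{drift}
\E_kV_{k+1}\le V_k-\tfrac12c_2\eta D_k+\tfrac12c_2\eta\lambda_jb_j .
\end{equation}
By (V3) and \eqref{muj}, we also have $D_k\ge c\lambda_j(V_k-b_j)$ and $\|e_k\|^2\ge c\lambda_j|e_k|^2$. Define $v_k=\E[V_k;k\le\tau]$ and $u_k=\E[|e_k|^2;k\le\tau]$. For a small constant $c_4$, \eqref{drift} and \eqref{P2} give
\begin{equation}\label{rec}
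v_{k+1}\le(1-c_4\eta\lambda_j)v_k+C\eta\lambda_jb_j,\qquad u_{k+1}\le(1-c_4\eta\lambda_j)u_k+C\eta v_k .
\end{equation}
Here $v_0=b_0$, $u_0=0$ and $(1-c_4\eta\lambda_j)^{n_j}\le1/4$. Moreover $b_{j-1}=2b_j$ and $b_{j-1}/\lambda_{j-1}\le2b_j/\lambda_j$. Induction on $j$ shows that, throughout stage $j$ and at the first index after it,
\begin{equation}\label{moments}
v_k\le Cb_j,\qquad u_k\le Cb_j/\lambda_j .
\end{equation}

\emph{Distance traveled.} Summing \eqref{drift} over stage $j$ gives $\eta\sum_k\E[D_k;k<\tau]\le Cb_j$. Since $|z_{k+1}-z_k|\le\eta\sqrt{2D_k}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{length}
\sum_{k\text{ in stage }j}\E[|z_{k+1}-z_k|;k<\tau]\le C\sqrt{\eta n_jb_j}\le C\sqrt{b_j/\lambda_j}.
\end{equation}
Because $\phi$ is increasing,
\begin{equation}\label{sum}
\sum_{i\ge j}\sqrt{b_i/\lambda_i}=\sum_{i\ge j}\frac{b_i}{\phi(b_i)}\le2\psi(b_j).
\end{equation}

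\emph{Probability of stopping.} We use the following consequence of optional stopping. If $X_k,Y_k\ge0$ are adapted and $\E_kX_{k+1}\le X_k+Y_k$ for $k<\tau$, then
\[
x\,\Pr\big(X_k>x\text{ for some }k_0\le k\le\min\{k_1,\tau\}\big)\le\E[X_{k_0};k_0\le\tau]+\sum_{k=k_0}^{k_1-1}\E[Y_k;k<\tau].
\]
Applied to \eqref{drift}, it gives
\begin{equation}\label{max}
\Pr\big(V_k>x\text{ for some }k\le\tau\text{ in stage }j\big)\le Cb_j/x .
\end{equation}
So stopping by the first condition in \eqref{stop} has probability at most $C\sum_jb_j/\mu(b_j)^2\le C\Gamma$. By \eqref{length}, \eqref{sum} and Markov's inequality, the second has probability at most $C\psi(F_0)/R$. Applying the maximal inequality to \eqref{P2}, the third has probability at most $CR^{-2}\sum_jb_j/\lambda_j\le C\psi(F_0)^2/R^2$. Since \eqref{prob} is trivial when $\psi(F_0)\ge R$, these three bounds prove it.

\emph{Convergence and rates.} Take $x=\sqrt{b_j}$ in \eqref{max}. By the Borel--Cantelli lemma, $V_k\to0$ almost surely on $\cA$, so $e_k\to0$ and $F(z_k)\to0$. By \eqref{length} and \eqref{sum}, the sequence $(z_k)$ has finite length almost surely on $\cA$. After removing a null set from $\cA$, the iterates $\theta_k$ therefore converge to a zero $\theta_*$ of $F$.

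Let $k\ge1$ be in stage $j$. From \eqref{moments}--\eqref{sum},
\[
\E[|\theta_k-\theta_*|;\cA]\le\sqrt{u_k}+\E[|z_k-\theta_*|;\cA]\le C\psi(b_j).
\]
At the start of stage $j\ge1$ we have $u\le Cb_{j-1}/\lambda_{j-1}\le C\eta n_{j-1}b_j$, and $n_{j-1}\le k$. At the start of stage $0$ we have $u=0$. In either case \eqref{rec} gives $u_k\le C\eta kb_j$. Summing \eqref{P2} over $k\le i<2k$, we find
\[
c_1\eta\sum_{i=k}^{2k-1}\E[\|e_i\|^2;i<\tau]\le u_k+C\eta kb_j\le C\eta kb_j .
\]
By \eqref{Ftheta}, the average loss in \eqref{rates} is at most $Cb_j$. Finally,
\[
\eta k\le\eta\sum_{i\le j}n_i\le C\sum_{i\le j}\frac{b_i}{\phi(b_i)^2}\le C\int_{b_j/2}^{F_0}\frac{db}{\phi(b)^2},
\]
which means that $b_j\le2\fb(c\eta k)$. As $\psi$ is concave, \eqref{rates} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Put $R'=(R-\psi(F_0))/2$. Choose $b\in(0,F_0)$ with $C\psi(b)/R'\le\delta/3$, and $T$ with $\fb(T/2)<b$. The gradient flow stays in $B(\theta_0,R-2R')$. On $B(\theta_0,R)$ the gradient is Lipschitz and the noise has bounded variance. By the inequalities of Doob and Gronwall, $\max_{k\le k_0}|\theta_k-\theta(\eta k)|\to0$ in probability as $\eta\to0$, where $k_0=\lfloor T/(2\eta)\rfloor$.

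So for small $\eta$, with probability at least $1-\delta/3$, the iterates up to $k_0$ lie in $B(\theta_0,R-R')$ and $F(\theta_{k_0})\le b$. If this loss is zero, the iterates stop moving. Otherwise apply Theorem \ref{thm:main} from $\theta_{k_0}$ with radius $R'$. The bounds following that theorem show that $C\Gamma\le\delta/3$ for small $\eta$. For $\eta k\ge T$ the shifted index $k'=k-k_0$ satisfies $k'\ge k/2$ and $2k-k_0\le4k'$, which gives \eqref{rates}.
\end{proof}

\section{Non-convergence beyond the critical exponent}\label{sec:counter}
For $s=0$, condition \eqref{critical} allows every $\beta<1$. We now show that for $s>0$ it cannot be relaxed, however small the step size. The example is a ratchet driven by state-dependent noise, a mechanism known in physics \cite{But}. The loss has fine ripples. Noise carries the iterate over each ripple, and a noise-free slope on the far side prevents its return.

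\begin{thm}\label{thm:counter}
Let $0<s\le1$ and $1-s/4<\beta<1$. There are a map $r:\R^2\to\R^2$ satisfying Assumption \ref{a:smooth} with $r(0)=0$, a centered noise $Z$, and $\alpha>0$ such that on $B(0,1/2)$
\[
|\nabla F|\ge\alpha F^\beta,\qquad |Z|^2\le2F,\qquad \cN(\mu)\le1+2\mu^{-s},
\]
and the following holds. For every $\eta>0$ and $\delta>0$ there is $R>0$ such that SGD started at any $(x_0,0)$ with $0<x_0<R$ leaves $B(0,R)$ with probability at least $1-\delta$.
\end{thm}

By contrast, the length of the gradient flow from $(x_0,0)$ tends to zero with $x_0$. The case $s=1$ shows that, for squared losses, $3/4$ is the critical exponent for the noise model of Assumption \ref{a:noise}.

\begin{proof}
\emph{The loss.} Put $a=2/s\ge2$ and $\gamma=2a(1-\beta)$. The hypothesis on $\beta$ says that $0<\gamma<1$. Choose $h\in C_c^\infty(\R)$ with $|h(Y)|+|Yh'(Y)|\le1/2$ and $h(Y)=h_0Y$ on $[-1,1]$, where $h_0>0$. Choose $\chi\in C_c^\infty((-1,1))$ with values in $[0,1]$ and $\chi=1$ on $[-\frac12,\frac12]$. Fix $0<\eps_0\le1/2$ with $\eps_0|\chi'|\le h_0/2$. For $0<x\le1$ and a large constant $K\ge1$, define
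\[
Y=\frac{y}{x^\gamma},\qquad P(x)=K\int_1^xt^{1-a}\,dt,\qquad \omega(x)=\int_1^xt^{-a/2}\,dt,
\]
\[
m(x,y)=x^a\big(2+h(Y)\big)+\eps_0\chi(Y)\,x^{2a-2}\sin P(x),\qquad r=m\,(\cos\omega,\sin\omega).
\]
Set $r=0$ for $x\le0$. Then $x^a\le m\le3x^a$ and $F=m^2/2$. As $a\ge2$ and $\gamma<1$, the first derivatives of $r$ are $O(x^{a/2})$ and its second derivatives are bounded. After a cutoff outside $B(0,1/2)$, Assumption \ref{a:smooth} holds.

For $|Y|\ge1$ we have $\partial_xm\ge x^{a-1}$, and for $|Y|\le1$ we have $\partial_ym\ge\frac12h_0x^{a-\gamma}$. Hence $|\nabla F|\ge cx^{2a-\gamma}=cx^{2a\beta}\ge\alpha F^\beta$. For $|Y|\le1/2$,
\[
\partial_xm=x^{a-1}\big(\eps_0K\cos P+O(1)\big),
\]
where the $O(1)$ term is bounded independently of $K$. Call $x$ \emph{quiet} if $\cos P(x)<-1/2$. We fix $K$ so that $\partial_xm\le-x^{a-1}$ whenever $x$ is quiet and $|Y|\le1/2$.

\emph{The noise.} Let $Z=0$ if $x\le0$ or $x$ is quiet. Otherwise let $Z=(\pm x^{3a/2-1},0)$ with a fair sign. Then $|Z|^2\le x^{2a}\le2F$. For $v=(v_1,v_2)$ we have $|Jv|^2\ge m^2\omega'^2v_1^2\ge x^av_1^2$. Therefore
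\[
\ip{A_\mu^{-1}Z}{Z}\le\frac{x^{3a-2}}{x^a+\mu}\le x^{3a-2-a(1-s)}\mu^{-s}=x^{2a}\mu^{-s}\le2F\mu^{-s}.
\]

\emph{The dynamics.} Fix $\eta$. Constants may now depend on $\eta$, but not on $R$ or $x_0$. Let $R$ be small, and let $\tau$ be the first $k$ with $x_k>R$ or $|Y_k|>1/2$. For $k<\tau$,
\[
|\partial_xF|\le Cx_k^{2a-1},\qquad |x_{k+1}-x_k|\le Cx_k^{3a/2-1},\qquad |y_{k+1}-y_k|\le Cx_k^{2a-\gamma}.
\]
Thus $x_k$ stays positive, and $P(x_k)$ changes by only $O(R^{a/2})$ per step. At a quiet point, $x_{k+1}-x_k\ge\eta x_k^{2a-1}$. So the iterates cannot cross a quiet interval from right to left, and $P(x_l)\ge P(x_k)-4\pi$ for $k\le l\le\tau$. Since $xP'(x)\ge1$, this gives $x_l\ge e^{-4\pi}x_k$. Using $y_0=0$, we obtain
\begin{equation}\label{Y}
|Y_l|\le C\sum_{k<l}x_k^{2a-2\gamma}\qquad\text{for }l\le\tau .
\end{equation}

To bound this sum, take a smooth $2\pi$-periodic function $H$ with $H'=\Lambda$ on $\{\cos\ge-1/2\}$, where $\Lambda\ge2$ is a large constant. Put
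\[
G(x)=\int_0^xt^{1-2\gamma}e^{H(P(t))}\,dt .
\]
This is finite because $\gamma<1$. At a point which is not quiet, $G''/G'\ge(K\Lambda-1)x^{1-a}$. Everywhere, $|G'''|/G'=O(x^{2-2a})$. Taylor's formula at such a point gives
\[
\E_kG(x_{k+1})-G(x_k)\ge G'(x_k)\,x_k^{2a-1}\Big(\tfrac12(K\Lambda-1)\eta^2-C'\eta-O(x_k^{a/2})\Big),
\]
with $C'$ independent of $\Lambda$. Choose $\Lambda$ large and then $R$ small, so that the bracket is at least $1$. At quiet points $G$ increases by at least $cG'(x_k)x_k^{2a-1}$. In both cases
\[
\E_kG(x_{k+1})-G(x_k)\ge cx_k^{2a-2\gamma}\qquad\text{for }k<\tau .
\]
Summing gives $\E\sum_{k<\tau}x_k^{2a-2\gamma}\le CG(2R)\le CR^{2-2\gamma}$. Since $x_k\ge e^{-4\pi}x_0$, it follows that $\tau<\infty$ almost surely. By \eqref{Y} and Markov's inequality, $\Pr(|Y_\tau|>1/2)\le CR^{2-2\gamma}$, which is at most $\delta$ for small $R$. Outside this event, $x_\tau>R$.
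\end{proof}

\begin{rem}
We do not settle the endpoint $\beta=1-s/4$ for $s>0$. The noise in Theorem \ref{thm:counter} satisfies Assumption \ref{a:noise}, but we do not claim that it arises from sampling. In \eqref{rates}, the distance bound concerns the last iterate, while the loss bound concerns an average of iterates.
\end{rem}

\appendix
\section{Verification of the assumptions for neural networks}\label{app:nn}
Let $f(\theta;\xi)=\frac12|r_\xi(\theta)|^2$ and $J_\xi=Dr_\xi$, so that $J^\top J=\E J_\xi^\top J_\xi$. Centering reduces second moments, so we may bound $\cN$ using $\nabla f=J_\xi^\top r_\xi$ in place of $Z$.

Suppose that $\xi$ is uniform on $n$ data points. Then $J_\xi^\top J_\xi\preceq nA_\mu$, so $\ip{A_\mu^{-1}\nabla f}{\nabla f}\le n|r_\xi|^2$ and $\cN\le2n+1$. Also $|r_\xi|^2\le n\E|r_\xi|^2$, so $\kappa\le n$. By Jensen's inequality both bounds persist for uniformly sampled mini-batches. There $r_\xi$ stacks the residuals of the batch, divided by the square root of its size.

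For online SGD, assume the moment condition in Assumption \ref{a:step}(b), and also $\E|J_\xi v|^4\le\kappa(\E|J_\xi v|^2)^2$ for all $v$. The Cauchy--Schwarz inequality gives $\E\ip{\nabla f}{v}^2\le2\kappa F|Jv|^2$. Hence
\[
\cN(\mu)\le1+2\kappa\sup_\theta\operatorname{tr}\big(J^\top J(J^\top J+\mu I)^{-1}\big).
\]
The trace is at most the dimension. It is $O(\mu^{-s})$ if the eigenvalues are $O(i^{-1/s})$ with $0<s<1$.

Now let $N(x,\theta)$ be a network of any finite width and depth, and let $r_i(\theta)=N(x_i,\theta)-y_i$ for arbitrary data $(x_i,y_i)_{i\le n}$. Assumption \ref{a:smooth} holds locally if the activations have locally Lipschitz derivatives, which excludes ReLU. So Corollary \ref{cor:sharp} applies to the networks constructed in \cite{Cha}, without the confinement condition of \cite{AL}. For analytic activations, such as tanh, softplus or GELU, Assumption \ref{a:loj} is automatic near zeros. Indeed, \L{}ojasiewicz's theorem \cite{Loj} states that near a zero of an analytic function $F\ge0$ one has $|\nabla F|\ge\alpha F^\beta$ for some $\alpha>0$ and $\beta\in[\frac12,1)$.

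\begin{cor}
Let the network be analytic, let $F(\bar\theta)=0$, and let $\beta$ be a \L{}ojasiewicz exponent at $\bar\theta$. Fix $\delta>0$. In each of the following cases, mini-batch SGD converges to a zero of $F$ with probability at least $1-\delta$, and \eqref{rates} holds for large $k$ with $\phi(b)=\alpha b^\beta$:
\begin{enumerate}
\item[(i)] $\eta\max_\xi|J_\xi(\bar\theta)|^2<2$, and $\theta_0$ is sufficiently close to $\bar\theta$;
\item[(ii)] the gradient flow from $\theta_0$ converges to $\bar\theta$, and $\eta$ is sufficiently small.
\end{enumerate}
\end{cor}
\begin{proof}
Outside a small ball $B(\bar\theta,2R)$, use a cutoff at scale $R$ to replace each $r_\xi$ by its linearization at $\bar\theta$. The Jacobians are then within $O(R)$ of $J_\xi(\bar\theta)$ everywhere, so $\eta L<2$ for small $R$. Case (i) follows from Theorem \ref{thm:main} and \eqref{gamma0}. In case (ii), follow the flow into a small neighborhood of $\bar\theta$ and restart, as in the proof of Corollary \ref{cor:sharp}.
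\end{proof}

\begin{rem}\label{rem:FP}
In finite dimension, smooth losses need not be given as squares. By a theorem of Fefferman and Phong \cite{FP} (see also \cite{Bon}), a non-negative $C^4$ function on $\R^d$ is, on each bounded set, a finite sum of squares of functions with Lipschitz gradient. Applying this to each summand, our results for noise of order $0$ cover SGD on any finite average of non-negative $C^4$ functions. The constants $L$ and $M$ then refer to these decompositions.
\end{rem}

\section{Proof of Lemma \ref{lem:primal}}\label{app:lem}
\begin{proof}
We use the elementary inequality
\begin{equation}\label{four}
|u+h|^4\le|u|^4+4|u|^2\ip uh+8|u|^2|h|^2+3|h|^4 .
\end{equation}

\emph{Case (a).} Write $e^+=u+h$ with $u=e-\eta(Ae+w)$ and $h=-\eta Z(\theta;\xi)$. By \eqref{rem},
\[
|u|^2\le|e|^2-2(1-4\eps)\eta\|e\|^2+4\eta^2(L+\mu)\|e\|^2\le|e|^2-\eta\|e\|^2 .
\]
In particular $\eta\|e\|^2\le|e|^2$ and $|u|^4\le|e|^4-\eta|e|^2\|e\|^2$. Also $\E h=0$, and by \eqref{Ftheta},
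\[
\E|h|^2\le(\E|h|^4)^{1/2}\le\eta^2\sigma F(\theta)\le\frac{\eta}{100}\big(2F(z)+4\|e\|^2\big).
\]
Expanding $|u+h|^2$ gives \eqref{P2}, and \eqref{four} gives \eqref{P4}, both with $c_1=1/2$.

\emph{Case (b).} Let $A_\xi=J_\xi(z)^\top J_\xi(z)+\mu I$, and define $w_\xi$ as in \eqref{gap} with $r_\xi$ in place of $r$. Then $\E A_\xi=A$, $\E w_\xi=w$, and $e^+=u+h$ with
\[
u=(I-\eta A_\xi)e,\qquad h=-\eta\big(w_\xi+Z(z;\xi)\big).
\]
Put $q=\eta\ip{A_\xi e}{e}$, so that $\E q=\eta\|e\|^2$. Since $\eta|A_\xi|\le2-c_0$, we have $|u|^2\le|e|^2-c_0q$ and $|u-e|^2\le2q$. For $p\in\{2,4\}$ it follows that
\[
|u|^p\le|e|^p-c_0|e|^{p-2}q,\qquad \big||u|^{p-2}u-|e|^{p-2}e\big|\le3|e|^{p-2}\sqrt{2q}.
\]
Expand the square if $p=2$, or use \eqref{four} if $p=4$. Young's inequality then gives
\begin{equation}\label{pstep}
|e^+|^p\le|e|^p-\tfrac12c_0|e|^{p-2}q+p|e|^{p-2}\ip eh+C\big(|e|^{p-2}|h|^2+|h|^p\big).
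\end{equation}
By \eqref{rem}, $\E\ip eh=-\eta\ip ew\le4\eps\eta\|e\|^2$. Next, $|w_\xi|\le2\sqrt L|e|^2+|e||r_\xi(z)|$. Using the moment condition, $\eta L<2$ and $\eta|e|^2\le1$, we get $(\E|h|^4)^{1/2}\le C\eta(|e|^4+F(z))$. Since $|e|^4\le\eps^2\|e\|^2$,
\[
\E|h|^2\le C\eps^2\eta\|e\|^2+C\eta F(z),\qquad \E|h|^4\le C\eps^2\eta|e|^2\|e\|^2+C\eta^2F(z)^2 .
\]
Taking expectations in \eqref{pstep} with $\eps$ small proves \eqref{P2} and \eqref{P4}, with $c_1=c_0/4$.
\end{proof}

\end{document}
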